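# MODEL AVERAGING DOUBLES THE CRITICAL DIMENSION OF KERNEL VARYING COEFFICIENT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare selection and averaging of local constant estimators of an infinite-order varying coefficient model, under in-sample squared loss and in the worst case over designs. The $q$ smoothing variables lie in the unit cube, the coefficients satisfy a Lipschitz condition, and the approximation error of the nested models decays polynomially. We show that the tail of a unimodal product kernel determines a critical dimension $q^*$. It is 1 for compactly supported kernels, 2 for the Gaussian kernel, and infinite for kernels with a Lipschitz logarithm. The best single choice of model and bandwidths attains the minimax rate, up to logarithms, if and only if $q\le q^*$. The best convex average does so if and only if $q\le 2q^*$. Beyond these thresholds a power of $n$ is lost. Given a bound on the error variances, a Mallows average attains the rate adaptively whenever $q\le2q^*$, with a logarithmic factor at equality. We also disprove a conjecture of Li, Li, Racine & Zhang on the row sums of the smoother matrix.

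*Key words and phrases.* Bandwidth Averaging, Mallows Criterion, Minimax Rate, Smoother Matrix.

## 1. Introduction

A practitioner who fits a varying coefficient model (Hastie & Tibshirani (1993)) by kernel methods must decide how many regressors to keep and how much to smooth. *Model selection* settles on one specification and one bandwidth vector. *Model averaging* combines several, with weights chosen by a criterion such as that of Mallows (1973). The usual justification for averaging is asymptotic optimality; see Hansen (2007), Wan, Zhang & Zou (2010) and Zhang (2021) for least-squares candidates. Li, Li, Racine & Zhang (2018) establish this property for kernel varying coefficient candidates, and Zhu, Wan, Zhang & Zou (2019) and Zhuang, Lv & Li (2026) treat related specifications.

Asymptotic optimality compares an estimator with the best average. It does not say whether the best average is accurate, or whether it beats the best single candidate. For nested least-squares candidates, Peng & Yang (2022) find under their conditions that averaging can improve the constant in the risk but not its order. Cui & Yang (2026) obtain improvements in order for non-nested least-squares candidates.

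Kernel candidates raise a further difficulty. Their smoother matrices are not projections, and may amplify whatever the model leaves unexplained. With $p$ regressors, Li et al. (2018) bound the absolute row sums by $O(p^2)$ under regularity conditions and conjecture that $O(1)$ is possible. The sharp oracle inequalities of Bellec (2018) and Peng (2026) take a bound on spectral norms as a hypothesis. The distribution-free theory of local averaging (Stone (1977); Györfi, Kohler, Krzyżak & Walk (2002)) does not supply such a bound when $p$ grows.

We determine when this amplification can be controlled with no conditions on the regressors. For the class of Lipschitz coefficients and polynomially decaying approximation errors defined in Section 2.3, the minimax rate is attainable up to logarithms in exactly the dimensions shown in Table 1.

TABLE 1. Numbers $q$ of smoothing variables for which the minimax rate is attainable, up to logarithms, over all designs.

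| Kernel | Selection | Averaging |
|---|---|---|
| Uniform, Epanechnikov, biweight | $q=1$ | $q\le2$ |
| Gaussian | $q\le2$ | $q\le4$ |
| Family (3), with tail index $\gamma$ | $q\le\gamma/(\gamma-1)$ | $q\le2\gamma/(\gamma-1)$ |
| Laplace, logistic | all $q$ | all $q$ |

The negative results apply even to an oracle that knows the regression function, so they cover cross-validation and every information criterion. Between the two thresholds, a Mallows average of nested models is polynomially more accurate in the worst case than any selection rule. The gain comes from averaging over bandwidths. Such averaging has been studied before (e.g., Rigollet & Tsybakov (2007)), but we know of no earlier result on its stabilizing effect, or on these thresholds.

Section 2 presents the estimators and the main results. Section 3 illustrates the mechanism and discusses the scope of the results, and Section 4 concludes. Proofs are in Appendix A.

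## 2. Model Averaging Estimation

### 2.1. Model and estimators.

Following Li et al. (2018), let

$$Y_i=\mu_i+\epsilon_i=\sum_{j=1}^\infty X_{ij}\beta_j(Z_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $Z_i\in\mathbb R^q$ and $n\ge3$. We condition on the design $(X_i,Z_i)_{i=1}^n$. The errors are independent, and for a fixed $\kappa\ge3$,

$$E\epsilon_i=0,\qquad E\epsilon_i^2=\sigma_i^2\le1,\qquad E\epsilon_i^4\le\kappa\sigma_i^4.\tag{2}$$

Write $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$.

Let $K(u)=\prod_{\nu=1}^qk(u_\nu)$. Throughout, $k$ is nonnegative, even, nonincreasing on $[0,\infty)$ and Lipschitz near zero, with $k(0)=1$ and $\int u^2k(u)\,du<\infty$. We also assume that $k$ is of one of three types, labelled by a *tail index* $\gamma$.

- $\gamma=1$: $k$ is positive and $\log k$ is Lipschitz.
- $1<\gamma<\infty$: $k$ belongs to the following family, in which $\gamma=2$ gives the Gaussian kernel:
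$$k=e^{-\phi},\qquad\phi(u)=\{(1+u^2)^{\gamma/2}-1\}/\gamma.\tag{3}$$
- $\gamma=\infty$: $k$ is positive on $(-1,1)$ and vanishes outside $[-1,1]$.

The *critical dimension* is $q^*=\gamma/(\gamma-1)$, read as $\infty$ for $\gamma=1$ and as $1$ for $\gamma=\infty$.

The $p$th model uses $x_i=(X_{i1},\dots,X_{ip})'$. For a bandwidth vector $h\in(0,\infty]^q$, let $\widehat\beta(z)$ minimize

$$\sum_{j=1}^nK\!\left(\frac{Z_j-z}{h}\right)(Y_j-x_j'\beta)^2,$$

and define the smoother matrix by $(P_{p,h}Y)_i=x_i'\widehat\beta(Z_i)$. Observation $i$ has positive weight in its own fit, so this value is unique without any rank condition. A scalar $h$ denotes a vector with equal entries. For finite $h$ we also use the *bandwidth average*

$$\overline P_{p,h}=\int_1^2P_{p,th}\,dt,\tag{4}$$

which is a convex combination of ordinary candidates.

The positive constants $c$ and $C$ may change from line to line. They depend only on $k$, $q$, $\kappa$ and the parameter $\alpha$ of Section 2.3. Put $\ell_n=1$ if $q<2q^*$, and $\ell_n=(\log n)^C$ if $q=2q^*$. Matrix norms are spectral unless marked $F$ for Frobenius.

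### 2.2. Bounds on the smoother matrix.

We begin with the conjecture of Li et al. (2018).

**Proposition 2.1.** *(a) Let $q=1$, let the $Z_i$ be uniform on $[0,1]$, and let the $X_{ij}$ be symmetric random signs, all independent. If $h\le1$ and $p/(nh)\to0$, then $p^{-1/2}\sum_j|(P_{p,h})_{1j}|$ is bounded away from zero and infinity in probability.*

*(b) If $\gamma>1$, the supremum of $\|P_{p,h}\|$ over sample sizes, designs and finite bandwidths lies between $c\sqrt p$ and $C\sqrt p$.*

Part (a) disproves the conjecture in a very regular design. Part (b) shows that, for the usual kernels, even the spectral norm has no bound free of $p$. The next theorem recovers such a bound. It is stated in terms of the integrated local residual sum of squares

$$D_{p,h}(y)=\frac1{h_1\cdots h_q}\int_{\mathbb R^q}\min_\beta\sum_{j=1}^nK\!\left(\frac{Z_j-z}{4h}\right)(y_j-x_j'\beta)^2\,dz.$$

**Theorem 2.1.** *The following hold for every design, every $p$, every $h\in(0,\infty)^q$ and every $y\in\mathbb R^n$.*

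*(a) If $\gamma=1$, then $\|y-P_{p,h}y\|^2\le CD_{p,h}(y)$.*

*(b) If $q\le q^*$, then $\int_1^2\|y-P_{p,th}y\|^2\,dt\le C(\log n)^CD_{p,h}(y)$.*

*(c) If $q\le2q^*$, then $\|y-\overline P_{p,h}y\|^2\le C\ell_nD_{p,h}(y)$.*

Taking $\beta=0$ gives $D_{p,h}(y)\le C\|y\|^2$. Hence $\|P_{p,h}\|\le C$ when $\gamma=1$, and

$$\|\overline P_{p,h}\|^2\le C\ell_n\quad\text{when }q\le2q^*.\tag{5}$$

### 2.3. Selection versus averaging.

Let $\mu_{i,p}(z)=\sum_{j\le p}X_{ij}\beta_j(z)$ for $z\in[0,1]^q$. For $\alpha>0$, let $\mathcal F_n(\alpha)$ consist of all designs with $Z_i\in[0,1]^q$, all error laws satisfying (2), and all coefficient functions such that

$$\frac1n\sum_{i=1}^n\{\mu_i-\mu_{i,p}(Z_i)\}^2\le p^{-2\alpha},\qquad\frac1n\sum_{i=1}^n\operatorname{Lip}(\mu_{i,p})^2\le1\qquad\text{for all }p\ge1.\tag{6}$$

The simulation design of Li et al. (2018) satisfies (6) in expectation, up to scale, with their $\alpha$.

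Let $L(P)=n^{-1}\|PY-\mu\|^2$ and $\mathcal P=\{P_{p,h}:p\ge1,\ h\in(0,\infty]^q\}$. The worst-case losses of the selection and averaging oracles are

$$\mathcal S_n=\sup_{\mathcal F_n(\alpha)}E\inf_{P\in\mathcal P}L(P),\qquad\mathcal A_n=\sup_{\mathcal F_n(\alpha)}E\inf_{P\in\operatorname{conv}\mathcal P}L(P).$$

The infima are inside the expectations, so no data-driven rule of the corresponding kind can do better. Set

$$\psi_n=n^{-2\alpha/\{1+\alpha(q+2)\}}.$$

Our main result is the following.

**Theorem 2.2.** *For every $\alpha>0$ there is an $\eta>0$ such that the following hold for all large $n$.*

*(a) The minimax risk $\inf_{\widehat\mu}\sup_{\mathcal F_n(\alpha)}n^{-1}E\|\widehat\mu-\mu\|^2$, over all estimators, lies between $c\psi_n$ and $C\psi_n$.*

*(b) If $q\le q^*$, then $\mathcal S_n\le C(\log n)^C\psi_n$. If $q>q^*$, then $\mathcal S_n\ge n^\eta\psi_n$.*

*(c) If $q\le2q^*$, then $\mathcal A_n\le C\ell_n\psi_n$. If $q>2q^*$, then $\mathcal A_n\ge n^\eta\psi_n$.*

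*The lower bounds in (b) and (c) hold for the oracle loss itself, for every realization of the errors, at a member of $\mathcal F_n(\alpha)$ with $|Y_i|\le1$.*

### 2.4. Weight choice criterion and asymptotic optimality.

We now show that the data can find suitable weights. Let $P_{(1)},\dots,P_{(S_n)}$ be bandwidth averages (4) whose tuning parameters depend at most on the design. When $\gamma=1$, ordinary smoothers $P_{p,h}$ with finite $h$ may be used instead. For $w$ in the unit simplex $\mathcal W$, put $P(w)=\sum_sw_sP_{(s)}$, $L_n(w)=L(P(w))$ and $R_n(w)=EL_n(w)$. Let $\xi_n=\inf_{w\in\mathcal W}nR_n(w)$, and define

$$C_n(w;\Sigma)=n^{-1}\|Y-P(w)Y\|^2+2n^{-1}\operatorname{trace}[P(w)\Sigma].$$

Let $\widehat w_\Sigma$ minimize $C_n(w;\Sigma)$ over $\mathcal W$. Let $\widetilde w$ minimize $C_n(w;\widehat\Omega(w))$, where $\widehat\Omega(w)$ is the diagonal matrix of squared residuals from $P(w)Y$, as in Zhao, Zhang & Gao (2016) and Li et al. (2018). Finally, let $\rho_n=\max_{s,i}P_{(s),ii}$.

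**Theorem 2.3.** *Assume (2) and $q\le2q^*$.*

*(a) If $S_n^2\ell_n/\xi_n\to0$, then $L_n(\widehat w_\Omega)/\inf_wL_n(w)\to1$ in probability.*

*(b) If also $\rho_n\to0$ and $n\rho_n^2/\xi_n\to0$, the same holds for $\widetilde w$.*

*(c) Let the candidates be the $\overline P_{p,h}$ for which $p$ and $1/h$ are powers of two in $[1,n]$. Let $\Sigma=\Omega$ or $\Sigma=I$. Then, for every $\alpha>0$,*
$$\sup_{\mathcal F_n(\alpha)}EL_n(\widehat w_\Sigma)\le C\ell_n\psi_n.$$

Once (5) is available, the proof of this theorem follows familiar lines. Apart from $\ell_n$, the condition in (a) is that of Zhang (2021) for least-squares candidates. With four moments, the conditions of Li et al. (2018) require $S_n^2\overline p^{\,4}/\xi_n\to0$, where $\overline p$ is the largest model size. For $q<2q^*$, (5) also verifies the norm hypothesis in the oracle inequalities of Peng (2026).

With $\Sigma=I$, the estimator in (c) solves a quadratic program in $O(\log^2n)$ weights. It uses the variance bound in (2), but neither $\alpha$ nor $\Omega$.

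**Corollary 2.1.** *Let $q^*<q\le2q^*$ and $\alpha>0$. Along some sequence of members of $\mathcal F_n(\alpha)$, the estimator of Theorem 2.3(c) satisfies*
$$L_n(\widehat w_I)\le n^{-\eta/2}\inf_{p,h}L(P_{p,h})$$
*with probability tending to one.*

## 3. An Illustration

We describe informally the designs behind the lower bounds. Take the uniform kernel. One observation, the *hub*, has response one, and all others have response zero. Each regressor is nonzero at the hub and at one nearby observation, its *core*. It is also large at *guards* that lie just outside the window centred at that core.

When the window is centred at a given core, a guard of every other regressor comes into view and forces that regressor's coefficient toward zero. The one remaining regressor must explain the hub, and in doing so it creates an error at its core. Thus one unit of unexplained signal produces an error at every core.

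A given set of guards works only for a narrow range of bandwidths. With cores on a grid of $R^q$ points, we use $J\asymp R^{q^*}$ hubs, each with its own cores, to cover all bandwidths within a factor of two. Any single bandwidth then turns a squared signal of size $J$ into a squared error of order at least $R^q$. An average can spread its weight over the $J$ sets of cores, which lowers this bound to $R^q/J$. The amplification factors are $R^{q-q^*}$ and $R^{q-2q^*}$. Theorem 2.1 shows that no other design breaks down in a lower dimension.

### 3.1. Discussion.

The lower bounds are worst-case statements. The designs depend on $n$, their local Gram matrices may be singular, and some of their error variances are zero. We do not claim that selection is rate-inefficient for well-conditioned designs, and we have not optimized $\eta$.

For the uniform, Epanechnikov and biweight kernels, the designs can be built from dummy variables alone; see the remark after Lemma A.3. For the Gaussian kernel, our construction uses regressors whose nonzero values differ by factors exponential in a power of $n$. The upper bounds hold for every design.

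## 4. Concluding Remarks

In the worst case over designs with a growing number of regressors, both the kernel and the decision to average affect the rate of convergence. Averaging over bandwidths doubles the critical dimension, and a kernel with a Lipschitz logarithm removes the restriction altogether. Our results concern product kernels for continuous smoothing variables and in-sample loss. The exact rates above the thresholds remain open.

## Appendix A. Proofs

Fix $b_0\in(0,1/4]$ such that $k$ is Lipschitz and at least $1/2$ on $[-4b_0,4b_0]$. We first give three lemmas.

**Lemma A.1.** *Let $P=P_{p,h}$ and $K_{ij}=K((Z_j-Z_i)/h)$. Then $\sum_jP_{ij}x_j=x_i$ and $\sum_{j:K_{ij}>0}P_{ij}^2/K_{ij}=P_{ii}$. The sum of $P_{ii}$ over any box with sides $b_0h_1,\dots,b_0h_q$ is at most $2^qp$. Consequently, if $Z_i\in[0,1]^q$ and $h\le2$ is scalar,*

$$\|P\|_F^2\le\operatorname{trace}(P)\le Cph^{-q}.\tag{A.1}$$

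*Proof.* With $A_i=\sum_jK_{ij}x_jx_j'$ we have $P_{ij}=K_{ij}x_i'A_i^+x_j$, and $x_i$ lies in the range of $A_i$. This gives both identities. Let $B$ index the observations in the box, and let $A_B=\sum_{j\in B}x_jx_j'$. For $i\in B$ we have $A_i\succeq2^{-q}A_B$, so

$$P_{ii}=\max_\beta(2x_i'\beta-\beta'A_i\beta)\le2^qx_i'A_B^+x_i.$$

The sum over $B$ is at most $2^q\operatorname{rank}(A_B)$. □

By convexity, (A.1) also holds for $\overline P_{p,h}$ when $h\le1$. The next lemma uses the dyadic argument familiar from Sobolev embeddings and the Rademacher–Menshov inequality.

**Lemma A.2.** *Let $F=(F_i)$ map a cube $Q\subset\mathbb R^q$ into an orthogonal sum of at most $n$ Hilbert spaces, with $\|F\|\le M$. Fix $a>0$ and an integer $d\ge1$. Suppose that on each dyadic subcube of generation $l\ge1$, $F$ is within $M2^{-al}l^{2d}$ of a polynomial of degree less than $d$. Then, for any points $z_i\in Q$, the sum $\sum_i\|F_i(z_i)\|^2$ is at most $CM^2$ if $q<2a$, and at most $CM^2(\log n)^C$ if $q=2a$. Here $C$ depends on $q$, $a$ and $d$.*

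*Proof.* Let $T_l$ be the piecewise polynomial approximation of generation $l$, with $T_0=0$. On a cube of generation $l$, $T_l-T_{l-1}$ is a polynomial with norm at most $CM2^{-al}l^{2d}$. At any point of a cube, the squared norm of a polynomial of degree less than $d$ is at most $C$ times its average over the cube. Apply this to each component $i$ on the cube containing $z_i$, and sum over $i$ and over the $2^{ql}$ cubes. We obtain

$$\sum_i\|(T_l-T_{l-1})_i(z_i)\|^2\le CM^22^{(q-2a)l}l^{4d}.$$

By the triangle inequality,

$$\Big(\sum_i\|F_i(z_i)\|^2\Big)^{1/2}\le CM\sum_{l=1}^N2^{(q/2-a)l}l^{2d}+\sqrt n\,M2^{-aN}N^{2d}.$$

Take $N=\lceil a^{-1}\log_2n\rceil$. □

**Lemma A.3.** *Let $\gamma>1$. For each integer $R\ge2$ there is a design with at most $R^C$ observations and regressors, and with $|Z_i|\le R^C$, that has the following properties. It contains $J\le CR^{q^*}$ observations called hubs, and $J$ disjoint sets of $R^q$ other observations called cores. When the response is the indicator of the hubs:*

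*(i) for any subset of the regressors and any $h\in(0,\infty]^q$, the fitted value at every core is nonnegative;*

*(ii) with all regressors and any $h\in[1/2,1]^q$, the fitted value is at least $c$ throughout one of the $J$ sets of cores.*

*Proof.* Let $\delta=1/(8R)$. The regressors are indexed by pairs $(m,l)$ with $m\in\{0,\dots,\overline m\}^q$ and $l\in\{1,\dots,R\}^q$, where $\overline m\le CR^{q^*}$ is specified below. Call $|m|=\sum_\nu m_\nu$ the level, so that there are $J=q\overline m+1$ levels.

Each level $j$ has a hub at the origin and a core $(j,l)$ at each point $\delta l$. Regressor $(m,l)$ equals one at the hub of level $|m|$ and at core $(|m|,l)$. It is positive at $2q$ further observations of its own, its guards, and is zero elsewhere.

At any evaluation point the least-squares problem separates across levels. Within one level the objective is

$$\omega_0\Big(1-\sum_lf_l\Big)^2+\sum_l\omega_lf_l^2+\sum_{m,l}\pi_{m,l}\beta_{m,l}^2,\qquad f_l=\sum_m\beta_{m,l}.$$

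Here $\omega_0$ and $\omega_l$ are the kernel weights of the hub and the cores, and $\pi_{m,l}$ is the weighted sum of squares of regressor $(m,l)$ over its guards. Cores with no included regressor have $f_l=0$ and are omitted. Minimize first with the $f_l$ fixed, and then over the $f_l$. When the evaluation point is $\delta l^0$, this gives

$$f_{l^0}=\frac{1/d_{l^0}}{1/\omega_0+\sum_l1/d_l},\qquad d_l=\omega_l+\Big(\sum_m1/\pi_{m,l}\Big)^{-1}.\tag{A.2}$$

Since $d_{l^0}\ge1$, the formula remains valid with the convention $1/0=\infty$. This proves (i).

Now let $h\in[1/2,1]^q$. Then $\omega_0,\omega_l\ge k(1/4)^q$, and hence $1/d_l\le C\sum_m\min(1,1/\pi_{m,l})$. By (A.2), it suffices to find $m^0$, depending only on $h$, such that at every evaluation point $\delta l^0$,

$$\pi_{m^0,l^0}\le2q,\qquad\sum_{|m|=|m^0|}\ \sum_l\min(1,1/\pi_{m,l})\le C.\tag{A.3}$$

For $|m|=|m^0|$ define

$$t(m,l)=\max_\nu\,(m_\nu-m^0_\nu+|l_\nu-l^0_\nu|).$$

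The differences $m_\nu-m_\nu^0$ sum to zero. Therefore $t(m,l)\ge0$, and $t(m,l)\le t$ implies $|m_\nu-m_\nu^0|\le qt$ and $|l_\nu-l_\nu^0|\le qt$ for all $\nu$. At most $(2qt+1)^{2q}$ pairs satisfy these inequalities. Below, $e_\nu$ is the $\nu$th coordinate vector.

*The case $\gamma=\infty$.* Take $\overline m=4R$ and let $N$ be the number of regressors. Place the guards of $(m,l)$ at $\delta l\pm(1+\delta-\delta m_\nu)e_\nu$, with squared regressor value $\lceil N/k(1-\delta)\rceil$. Choose $m^0$ so that

$$h_\nu<1+\delta-\delta m_\nu^0\le h_\nu+\delta.$$

Then $\pi_{m^0,l^0}=0$. Suppose $t(m,l)\ge2$, with the maximum attained at $\nu$. One guard of $(m,l)$ is then within $h_\nu-\delta$ of $\delta l^0$ in coordinate $\nu$, and within $1/8$ in the others. Its weight is at least $ck(1-\delta)$, so $\pi_{m,l}\ge cN$. The pairs with $t(m,l)\le1$ are bounded in number, and (A.3) follows.

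*The case $1<\gamma<\infty$.* The function $\phi'$ is increasing. Define $u>1$ by $\phi'(u-1)=8R$, so that $u\le CR^{1/(\gamma-1)}$, and let $\overline m=\lfloor\phi(2u)\rfloor\le CR^{q^*}$. Place the guards at $\delta l\pm ue_\nu$, with squared regressor value $e^{m_\nu}$. With $m_\nu^0=\lfloor\phi(u/h_\nu)\rfloor$ we have $\pi_{m^0,l^0}\le2q$. The choice of $u$ gives

$$\phi\Big(\frac{u-\delta|l_\nu-l_\nu^0|}{h_\nu}\Big)\le\phi\Big(\frac u{h_\nu}\Big)-|l_\nu-l^0_\nu|.$$

Hence $\pi_{m,l}\ge ce^{t(m,l)}$. Since $\sum_t(2qt+1)^{2q}e^{-t}<\infty$, (A.3) follows. □

*Remark.* Suppose $\gamma=\infty$ and $k(1-\delta)\ge c\delta^C$. A guard with squared value $g$ can be replaced by $g$ guards with value one. The size of the design remains at most $R^C$, and all regressors become dummy variables.

**Proof of Proposition 2.1.** (a) Exchangeability and (A.1) give $EP_{11}\le Cp/(nh)$, and $E\sum_jK_{1j}\le Cnh$. By Lemma A.1,

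$$\sum_j|P_{1j}|\le\Big(P_{11}\sum_jK_{1j}\Big)^{1/2}=O_p(\sqrt p).$$

For the lower bound let $s_j=x_1'x_j$. The same lemma gives, for any $t>0$,

$$p=\sum_jP_{1j}s_j\le pP_{11}+t\sqrt p\sum_j|P_{1j}|+U,\qquad U^2=P_{11}\sum_{j\ne1}K_{1j}s_j^2\mathbf 1\{|s_j|>t\sqrt p\}.$$

For $j\ne1$ we have $Es_j^4\le3p^2$, so the Cauchy–Schwarz inequality gives $EU\le Cp/t$. Thus the row sum is at least $\sqrt p/(2t)$ with probability at least $1-C/t-o(1)$.

(b) Lemma A.1 gives $(Py)_i^2\le P_{ii}\sum_jK_{ij}y_j^2$. Summing over boxes, and using that $k$ is unimodal and integrable, we find $\sum_iP_{ii}K_{ij}\le Cp$ for each $j$. Hence $\|P\|^2\le Cp$.

For the lower bound, work on one coordinate axis with $h=1$ and $\delta=1/(8p)$. Since $\gamma>1$, there is a $u\ge1/2$ with $k(u)>0$ and $2pk(u+\delta)\le k(u)$. Use one hub at zero and cores at $\delta l$ for $l=1,\dots,p$. Regressor $l$ equals one at the hub and at core $l$, and has squared value $p/k(u)$ at two guards placed at $\delta l\pm(u+\delta)$. In (A.2) we then have $1\le d_{l^0}\le2$, and $d_l\ge p$ for $l\ne l^0$. So the indicator of the hub, which has norm one, has fitted value at least $c$ at all $p$ cores. □

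**Proof of Theorem 2.1.** *Step 1: localization.* Rescale so that $h=1$, and partition $\mathbb R^q$ into cubes of side $b_0$. Fix a cube $Q$ and let $B=\{i:Z_i\in Q\}$. Let $M^2$ be the part of the integral $D_{p,1}(y)$ taken over $Q$. It suffices to prove each inequality with the left side restricted to $B$ and with $D_{p,1}(y)$ replaced by $M^2$.

Let $V\subset\mathbb R^n$ be the span of the regressors. For nonnegative weights $\omega$ and a vector $v$ supported on $B$, define

$$\mathcal E(\omega)=\min_{r\in y+V}\sum_j\omega_jr_j^2,\qquad\mathcal G(\omega)=\max_{u\in V}\Big(2v'u-\sum_j\omega_ju_j^2\Big),$$

and let $r(\omega)$ attain the minimum. We use the weights

$$\omega_j(z,t)=e^tK\big((Z_j-z)/t\big),$$

with $t\in[1/2,3]$ and $z$ within $b_0$ of $Q$. The factor $e^t$ does not affect the fit.

These weights are at least $2^{-q}$ for $j\in B$. They are also at most $CK((Z_j-z')/4)$ for every $j$ and every $z'\in Q$. To see this, let $|x'|\le2b_0$. If $|x|\ge8b_0$ then $|x+x'|/3\ge|x|/4$, and otherwise $k(x/4)\ge1/2$. Consequently

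$$0\le\mathcal E\le CM^2,\qquad0\le\mathcal G\le C\|v\|^2.\tag{A.4}$$

These bounds persist if each observation $j$ is given its own evaluation point.

Let $r_B(z,t)$ be the restriction of $r(\omega(z,t))$ to $B$. Its $i$th entry at $z=Z_i$ is $(y-P_{p,t}y)_i$. Define

$$F^{(1)}(z)=r_B(z,\cdot)\in\bigoplus_{i\in B}L^2[1,2],\qquad F^{(2)}(z)=\int_1^2r_B(z,t)\,dt\in\mathbb R^B.$$

Both have norm at most $CM$. Parts (b) and (c) require bounds on $\sum_{i\in B}\|F_i^{(\theta)}(Z_i)\|^2$ for $\theta=1$ and $\theta=2$ respectively.

For positive weights let $W=\operatorname{diag}(\omega)$ and $\Gamma=X(X'WX)^{-1}X'$, where the columns of $X$ form a basis of $V$. Then $W^{1/2}\Gamma W^{1/2}$ is an orthogonal projection. Along any smooth path of weights, with $u=\Gamma v$,

$$\dot r=-\Gamma\dot Wr,\qquad\dot\Gamma=-\Gamma\dot W\Gamma,\qquad\dot{\mathcal E}=r'\dot Wr,\qquad\dot{\mathcal G}=-u'\dot Wu.\tag{A.5}$$

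*Step 2: the case $\gamma=1$.* The fits are continuous in positive weights, so by mollifying $\log k$ we may assume that it is smooth. Fix $t\in[1,2]$. For $A\subset\{1,\dots,q\}$, let $\partial^A$ differentiate once in each $z_\nu$ with $\nu\in A$. The product form of $K$ gives $|\partial^A\omega_j|\le C\omega_j$.

By (A.5), $\partial^Ar$ is a sum of a bounded number of terms

$$\pm\Gamma(\partial^{A_1}W)\cdots\Gamma(\partial^{A_m}W)r,$$

where $A_1,\dots,A_m$ partition $A$. Hence $\|W^{1/2}\partial^Ar\|\le CM$. Applying the inequality $\sup f^2\le C\int(f^2+f'^2)$ in each coordinate gives

$$r_i(Z_i,t)^2\le C\sum_A\int_Q(\partial^Ar_i)^2\,dz.$$

The sum over $i\in B$ is at most $CM^2$. This proves (a), and also (b) and (c) for $\gamma=1$.

*Step 3: a bound for every kernel.* For real $s_1$ and $s_2$, weighted orthogonality of $r(\omega)$ to $V$ gives

$$\min_{r\in s_1y+V}\Big(\sum_j\omega_jr_j^2+2s_2v'r\Big)=s_1^2\mathcal E(\omega)+2s_1s_2\,v'r(\omega)-s_2^2\mathcal G(\omega).$$

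The left side is nondecreasing in $\omega$. For $\omega\le\widetilde\omega$, the difference of the two quadratic forms is therefore positive semidefinite, and

$$|v'\{r(\widetilde\omega)-r(\omega)\}|^2\le\{\mathcal E(\widetilde\omega)-\mathcal E(\omega)\}\{\mathcal G(\omega)-\mathcal G(\widetilde\omega)\}.\tag{A.6}$$

Let $z,z'\in Q$, $\delta=|z-z'|$ and $\tau=C_1\delta$, and suppose $\tau\le1/2$. For a large enough constant $C_1$,

$$\omega(z,t-\tau)\le\omega(z',t)\le\omega(z,t+\tau),\qquad t\in[1,2].\tag{A.7}$$

To verify this, take $|x-x'|\le\delta\le b_0$ and $t\in[1/2,2]$. If $|x'|\ge b_0$ and $\tau\ge2\delta/b_0$, then $|x|/(t+\tau)\le|x'|/t$. If $|x'|<b_0$, the Lipschitz condition near zero gives $k(x'/t)\le e^{C\delta}k(x/(t+\tau))$. The factor $e^\tau$ absorbs $e^{qC\delta}$. Exchanging $z$ and $z'$ gives the lower inequality.

Let $\Delta_{\mathcal E}(t)$ and $\Delta_{\mathcal G}(t)$ be the absolute changes in $\mathcal E$ and $\mathcal G$ between the outer weights in (A.7). By (A.6),

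$$|v'\{r_B(z',t)-r_B(z,t)\}|\le2\{\Delta_{\mathcal E}(t)\Delta_{\mathcal G}(t)\}^{1/2}.$$

Both $\mathcal E$ and $\mathcal G$ are monotone in $t$, so (A.4) gives

$$\int_1^2\Delta_{\mathcal E}\,dt\le C\delta M^2,\qquad\int_1^2\Delta_{\mathcal G}\,dt\le C\delta\|v\|^2.$$

For $F^{(1)}$, use $\Delta_{\mathcal G}\le C\|v\|^2$ and maximize over $v$ separately at each $t$. For $F^{(2)}$ the same $v$ serves for all $t$, so the Cauchy–Schwarz inequality lets us use both integrals. This is the source of the doubling. We obtain

$$\|F^{(\theta)}(z)-F^{(\theta)}(z')\|\le CM|z-z'|^{\theta/2},\qquad\theta=1,2.$$

For $\tau>1/2$ the same bound follows from $\|F^{(\theta)}\|\le CM$. Lemma A.2 with $a=\theta/2$ now proves (b) and (c) for $\gamma=\infty$. It also proves (b) for $2<\gamma<\infty$, where $q\le q^*$ forces $q=1$.

*Step 4: the remaining cases.* Here $1<\gamma<\infty$ and $a=\theta q^*/2\ge1$. Write $F=F^{(\theta)}$ and $\lambda_j=\{1+\operatorname{dist}(Z_j,Q)\}^{\gamma-1}$. Since $\phi'(x)=x(1+x^2)^{\gamma/2-1}$, for $t\in[1,2]$ we have

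$$|\nabla_z\log\omega_j|\le C\lambda_j,\qquad\partial_t\log\omega_j\ge c\lambda_j^{q^*}.\tag{A.8}$$

The first bound also holds for complex $z$ within $b_0$ of $Q$, because $\phi$ is holomorphic with $|\phi'(x)|\le C(1+|x|)^{\gamma-1}$ on $|\operatorname{Im}x|\le1/2$.

Give each observation its own evaluation point. Move some of the points with $\lambda_j\ge\Lambda$ along segments of length at most $\delta$, in unit time, and hold the others fixed. By (A.5) and (A.8),

$$\sum_j\omega_j\dot r_j^2\le\sum_j\frac{\dot\omega_j^2}{\omega_j}r_j^2\le C\delta^2\Lambda^{2-q^*}\partial_t\mathcal E\qquad(\theta=1),$$

$$|v'\dot r|\le\sum_j|\dot\omega_ju_jr_j|\le C\delta\Lambda^{1-q^*}(\partial_t\mathcal E)^{1/2}(-\partial_t\mathcal G)^{1/2}\qquad(\theta=2).$$

The exponents of $\Lambda$ are nonpositive because $a\ge1$. Integrate over $t$ and along the segments, and use (A.4). In both cases,

$$\text{the move changes }F\text{ by at most }CM\delta\Lambda^{1-a}.\tag{A.9}$$

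Fix $z_0\in Q$. Let $F_{[l]}(z)$ be the value of $F$ when the observations with $\lambda_j<2^l$ use the point $z$ and all others use $z_0$. Then $F_{[0]}$ is constant. Put $H_l=F_{[l]}-F_{[l-1]}$ and $\delta_l=c_02^{-l}$.

For a small enough constant $c_0$ and complex $z$ with $|z-z_0|\le\delta_l$, (A.8) shows that the weight matrices defining $F_{[l]}$ and $F_{[l-1]}$ have the form $W_0(I+\Delta)$. Here $W_0$ is the weight matrix at $z_0$, and $\Delta$ is diagonal with $\|\Delta\|\le1/2$. Let $\Pi$ be the orthogonal projection onto $W_0^{1/2}V$, and let $r_0$ be the residual at $z_0$. The normal equations give

$$W_0^{1/2}r=(I+\Pi\Delta)^{-1}W_0^{1/2}r_0.$$

Thus $H_l$ extends holomorphically to this ball, with norm at most $CM$. On the real part of the ball, (A.9) gives the better bound $CM2^{-al}$.

Fix an integer $d>a$ and a real unit vector $e$, and expand $H_l(z_0+x\delta_le)=\sum_mg_mx^m$. Cauchy's estimate gives $\|g_m\|\le CM$. For $|x|\le1/2$, the terms of degree above $dl$ therefore sum to at most $CM|x|^d2^{-al}$. It follows that the partial sum of degree $dl$ is bounded by $CM2^{-al}$ on $[-1/2,1/2]$.

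Markov's inequality states that $\sup|g'|\le2N^2\sup|g|$ on this interval for polynomials $g$ of degree $N$ (DeVore & Lorentz (1993, Chapter 4)). It extends to Hilbert-valued polynomials by taking inner products. Applying it $d$ times to the partial sum, we see that $H_l$ differs from its Taylor polynomial of degree $d-1$ at $z_0$ by at most

$$CM(2^l|z-z_0|)^d\,2^{-al}l^{2d}\qquad\text{for real }z\text{ with }|z-z_0|\le\delta_l/2.$$

Given $\delta\le\delta_1/2$, let $N$ be the largest integer with $\delta\le\delta_N/2$. Write $F=F_{[0]}+\sum_{l\le N}H_l+(F-F_{[N]})$, and bound the last term by (A.9). On $|z-z_0|\le\delta$, $F$ is then within

$$CM\sum_{l\le N}(2^l\delta)^d2^{-al}l^{2d}+CM\delta2^{N(1-a)}\le CM\delta^aN^{2d}$$

of a polynomial of degree less than $d$. For larger $\delta$ the zero polynomial suffices. Lemma A.2 applies with $2a=\theta q^*$, and the proof is complete. □

**Proof of Theorem 2.2.** Let $p_*=n^{1/\{1+\alpha(q+2)\}}$ and $h_*=p_*^{-\alpha}$, so that

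$$\psi_n=p_*^{-2\alpha}=h_*^2=p_*/(nh_*^q).$$

*Upper bounds.* In $D_{p,h}(\mu)$, take $\beta$ to be the first $p$ coefficient functions evaluated at the point of $[0,1]^q$ nearest to $z$. For scalar $h$, (6) and the second moment of $k$ give

$$D_{p,h}(\mu)\le Cn(p^{-2\alpha}+h^2).$$

Theorem 2.1 now bounds the squared bias, and (A.1) bounds the variance. For $q\le2q^*$ and $h\le1$,

$$EL(\overline P_{p,h})\le C\{\ell_n(p^{-2\alpha}+h^2)+p/(nh^q)\}.\tag{A.10}$$

For $q\le q^*$, the same bound holds for $\int_1^2EL(P_{p,th})\,dt$ with $(\log n)^C$ in place of $\ell_n$. Taking $p\asymp p_*$ and $h\asymp h_*$ proves the upper bounds in (b) and (c). The Laplace kernel gives the upper bound in (a) for every $q$.

*Lower bound in (a).* We use the standard hypercube argument (e.g., Tsybakov (2009, Chapter 2)). Let the regressors be indicators of $\lceil p_*\rceil$ groups, and let $m=\lceil1/h_*\rceil$. In each group put $n_0=\lfloor n/(\lceil p_*\rceil m^q)\rfloor\asymp m^2$ observations at each point of $m^{-1}\{1,\dots,m\}^q$. Any remaining observations have $X_i=0$. The errors are standard normal.

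Give each coefficient independent, equally likely values in $\{0,1/m\}$ at the grid points. These values extend to 1-Lipschitz functions, and (6) holds because $m^{-2}\le p_*^{-2\alpha}$. Since $n_0/m^2$ is bounded, the Bayes risk for each value is at least $c/m^2$. This proves (a).

*Lower bounds in (b) and (c).* Here $\gamma>1$. Let $R=\lfloor n^a\rfloor$ and $T=n^\tau$. Choose $a,\tau>0$ so small that $T$ and the size bound $R^C$ of Lemma A.3 are both at most $\min(p_*,1/h_*)^{1/4}$, and so that $2\alpha(q+1)\tau\le a/2$. Put

$$p_1=\lfloor p_*/T\rfloor,\qquad p_2=\lfloor p_*T^{q+1}\rfloor,\qquad\overline h=h_*T.$$

The design has four blocks, each with at most $n/4$ observations. Every regressor is supported on one block, so the fits separate across blocks. Unspecified regressor values, coefficients and errors are zero, as are all variables for observations outside the blocks.

*Block 1 penalizes small models.* Take $\lfloor n/4\rfloor$ observations at the origin. Regressor $p_1+1$ is their indicator, with coefficient $p_1^{-\alpha}$. The fitted value is zero if $p\le p_1$, and is exact otherwise.

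*Block 2 penalizes large bandwidths.* For each $\nu\le q$, take $\lfloor n/(8q)\rfloor$ observations at each of $0$ and $(\overline h/2)e_\nu$. Regressor $\nu$ is their indicator, with coefficient $\beta_\nu(z)=z_\nu$. At the origin the mean is zero and every fitted value is nonnegative. For the observations of the $\nu$th pair it is at least $k(1/2)\overline h/4$ if $p\ge q$ and $h_\nu>\overline h$.

*Block 3 penalizes intermediate choices.* Cover $[n^{-3},\overline h]^q$ by $G\le C(\log n)^q$ boxes $\prod_\nu[g_\nu/2,g_\nu]$ with $g_\nu\le\overline h$. For each box take a copy of the design of Lemma A.3, with its own observations and regressors. Multiply coordinate $\nu$ by $g_\nu$, and translate the copy to the centre of the unit cube. It fits in the cube because $R^C\overline h\to0$.

Replicate every observation $n_0$ times, where $n_0$ is the largest integer that keeps the block within $n/4$ observations. Replication does not change the fitted values. For large $n$, the regressors of all copies fit among the positions $q+2,\dots,p_1$, and we place them there.

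Regressor $p_2+1$ is the indicator of all hubs. Its coefficient $\vartheta>0$ is defined by

$$n_0GJ\vartheta^2=np_2^{-2\alpha}/4,$$

so that $\vartheta^2\le2R^Cp_2^{-2\alpha}\to0$. The cores have mean zero. Their fitted values are nonnegative for $p\le p_2$ by Lemma A.3(i), and the fit is exact for $p>p_2$.

*Block 4 penalizes overfitting.* Take $p_2-p_1-1$ groups. Each has one observation at every point of a grid of spacing $2\overline h\log n$ in $[0,1/2]^q$. Shift the $i$th observation of the block by $in^{-2}(1,\dots,1)$. The size of the block is

$$N\asymp n\psi_nT(\log n)^{-q}=o(n).$$

Regressor $q+1$ is the indicator of the block, and regressors $p_1+2,\dots,p_2$ are the group indicators. The mean is zero and the errors are independent symmetric signs.

For $p>q$, the included regressors span the indicators of a partition of the block. Every fitted value is therefore zero or a weighted average of signs, and lies in $[-1,1]$. If $p>p_1$ and some $h_\nu<n^{-3}$, all other observations in that average have weight at most $k(n)$. If $p>p_2$ and all $h_\nu\le\overline h$, they have weight at most $k(\log n)$. Both bounds are $o(1/n)$ because $\gamma>1$. In either case $\epsilon_i\widehat\mu_i\ge1/2$ throughout the block for large $n$.

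For large $n$, each of the first three blocks contributes at most $p^{-2\alpha}/4$ to the first sum in (6). The Lipschitz condition also holds. The construction therefore belongs to $\mathcal F_n(\alpha)$, and $|Y_i|\le1$.

Divide the candidates into four classes:

- Class 1: $p\le p_1$.
- Class 2: $p>p_1$ and $\max_\nu h_\nu>\overline h$.
- Class 3: $p_1<p\le p_2$ and $h\in[n^{-3},\overline h]^q$.
- Class 4: all others.

Fix the errors and any convex combination $P$. If class 4 has weight at least $3/4$, then $\epsilon_i(PY)_i\ge1/8$ on Block 4, so $L(P)\ge c\psi_nT(\log n)^{-q}$. Otherwise one of the first three classes has weight at least $1/12$. If it is class 1, Block 1 gives $L(P)\ge c\psi_nT^{2\alpha}$. If it is class 2, some coordinate $\nu$ accounts for weight at least $1/(12q)$, and Block 2 gives $L(P)\ge c\psi_nT^2$.

Suppose it is class 3. By Lemma A.3(ii), each candidate in this class can be assigned to one of the $GJ$ sets of cores, on which its fitted values are at least $c\vartheta$. Let $\varpi_1,\dots,\varpi_{GJ}$ be the total weights assigned to these sets. All fitted values at cores are nonnegative, so

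$$L(P)\ge c\,\frac{n_0R^q\vartheta^2}{n}\sum_j\varpi_j^2\ge c\,\psi_nT^{-2\alpha(q+1)}\frac{R^q}{GJ}\sum_j\varpi_j^2.$$

For a single candidate $\sum_j\varpi_j^2=1$, and in general $\sum_j\varpi_j^2\ge1/(144GJ)$. Since $J\le CR^{q^*}$,

$$L(P)\ge c\,\psi_n\,n^{-a/2}(\log n)^{-2q}R^{\,q-\theta q^*},$$

with $\theta=1$ for selection and $\theta=2$ for averaging. More generally, the factor $n^{-a/2}$ here may be replaced by $T^{-2\alpha(q+1)}$. When $q>\theta q^*$, we take $\tau$ small enough that also $2\alpha(q+1)\tau\le a(q-\theta q^*)/2$. All four bounds then exceed $n^\eta\psi_n$ for some $\eta>0$ and all large $n$. □

**Proof of Theorem 2.3.** Write $P=P(w)$, $b=(I-P)\mu$, $\mathcal L=nL_n(w)$ and

$$\mathcal R=nR_n(w)=\|b\|^2+\|P\Omega^{1/2}\|_F^2.$$

Let $U(A)=\epsilon'A\epsilon-\operatorname{trace}(A\Omega)$. Then

$$nC_n(w;\Omega)-\|\epsilon\|^2-\mathcal L=2\epsilon'b-2U(P),\qquad\mathcal L-\mathcal R=U(P'P)-2\epsilon'P'b.$$

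By (2), $E(\epsilon'v)^2\le\|v\|^2$ and $EU(A)^2\le\kappa\|\Omega^{1/2}A\Omega^{1/2}\|_F^2$. Expanding in an orthonormal basis shows that, on any fixed subspace of dimension $d$, each of these linear functionals has expected squared norm at most $\kappa d$.

As $w$ varies, $b$, $P$ and $\operatorname{diag}(P)$ lie in spaces of dimension at most $S_n$, and their relevant norms are at most $\mathcal R^{1/2}$. Likewise $P'b$ and $P'P$ lie in spaces of dimension at most $S_n^2$. By Theorem 2.1, their norms are at most $(C\ell_n\mathcal R)^{1/2}$. Hence there is a random variable $\zeta$ with $E\zeta^2\le CS_n^2\ell_n$ such that, for all $w$,

$$|nC_n(w;\Omega)-\|\epsilon\|^2-\mathcal L|+|\mathcal L-\mathcal R|+|U(\operatorname{diag}(P))|\le\zeta\mathcal R^{1/2}.\tag{A.11}$$

Under the condition of (a), the right side is $o_p(1)\mathcal R$ uniformly in $w$. This proves (a).

For (b), the residual vector is $\epsilon-(PY-\mu)$, and $0\le P_{ii}\le\rho_n$. Therefore

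$$|\operatorname{trace}[P\{\widehat\Omega(w)-\Omega\}]|\le|U(\operatorname{diag}(P))|+2\rho_n\|\epsilon\|\mathcal L^{1/2}+\rho_n\mathcal L.$$

Since $\|\epsilon\|^2=O_p(n)$, this is also $o_p(1)\mathcal R$ uniformly in $w$.

For (c), the diagonal of $P(w)$ is nonnegative, so

$$0\le nC_n(w;\Sigma)-nC_n(w;\Omega)\le2\operatorname{trace}[P(w)].$$

Let $w^o$ put all weight on a candidate with $p\asymp p_*$ and $h\asymp h_*$. Comparing the criterion at $\widehat w_\Sigma$ and at $w^o$, and using (A.11), gives

$$nL_n(\widehat w_\Sigma)\le C\{nR_n(w^o)+\operatorname{trace}[P(w^o)]+\zeta^2\}.$$

By (A.1), (A.10) and $S_n\le C\log^2n$, the right side has expectation at most $C\ell_nn\psi_n$. □

**Proof of Corollary 2.1.** At the members of $\mathcal F_n(\alpha)$ constructed for Theorem 2.2(b), we have $\inf_{p,h}L(P_{p,h})\ge n^\eta\psi_n$ for every realization. By Theorem 2.3(c), the probability that $L_n(\widehat w_I)$ exceeds $n^{\eta/2}\psi_n$ is at most $C\ell_nn^{-\eta/2}$, which tends to zero. □
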